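\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Out}{\mathrm{O}_{\F}}
\newcommand{\lin}{\mathrm{in}}
\newcommand{\lout}{\mathrm{out}}
\newcommand{\lund}{\mathrm{und}}

\begin{document}

\title{Representing Random Forests using Bipolar Argumentation:\\ A Short Proof of Faithfulness and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random forest classifies an input by letting decision trees vote. Potyka, Yin and Toni translate the forest into a bipolar argumentation graph, and their main result says that the bi-stable labellings of this graph correspond to the decisions of the forest. We determine all bi-stable labellings in one short pass through the graph. This proves their result for every forest for which it is true, including all forests with two classes. It also shows that the result is false in general, because the graph tests for an absolute majority while the forest selects the most frequent class. We change the top layer of the graph and obtain the full statement, for any number of classes, from the same argument. The graph remains of quadratic size, and the associated Markov network needs no change.
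\end{abstract}

\section{Introduction and Related Work}

Random forests \cite{Bre01} combine the votes of many decision trees. A single tree is easy to read, but the outcome of the vote is not. One way to explain it is to translate the forest into a logical formalism and search there for sufficient reasons for a decision \cite{SCD18}. Translations are known into SAT \cite{IM21}, answer set programs \cite{TOI26} and circuits \cite{JD26}.

Potyka, Yin and Toni \cite{PYT22,PYT23} translate forests into bipolar argumentation graphs (BAGs) under the bi-stable semantics of \cite{Pot21}. Their main result is that the translation is \emph{faithful}, that is, correct and complete (Propositions 3 and 4 of the technical report \cite{PYT22}, the version to which we refer throughout). Their proof, the only one we know, rests on three lemmas. It analyses three-valued labellings and passes through the graph twice, from labellings to inputs and back.

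We restate bi-stability as one condition per argument and solve these conditions from the bottom of the graph to the top. Every step is an equivalence, so correctness and completeness come out together. Features and rules are treated in a single step, and three-valued labellings need no analysis. The argument takes two paragraphs (Lemma \ref{lem:base} and Proposition \ref{prop:labellings}) and uses only the definitions.

The result cannot be proved exactly as printed, because it is false for three or more classes (Example \ref{ex:counter}). We therefore prove two statements in its place. For the original graph, we prove faithfulness for precisely those forests for which it holds (Corollary \ref{cor:faithful}). For a graph with a modified top layer, we prove it for all forests (Proposition \ref{prop:plurality}).

The original graph and the meaning of its layers are due to \cite{PYT22}. Solving a layered system from the bottom up is the idea behind splitting \cite{LT94,Bau11}, and two-valued bipolar semantics were studied in \cite{Pot20}. Our modification compares classes in pairs, as Izza and Marques-Silva \cite{IM21} and Ji and Darwiche \cite{JD26} do. The latter also point out, for their circuits, that counting the votes of one class is not enough when there are more than two classes. Using a self-attacking argument as a constraint is a standard device for stable semantics \cite{Dun95}. What we add to these ingredients is a self-support that makes each comparison tolerate ties. We are not aware of an earlier correction of \cite{PYT22}.

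All proofs are given in full in the appendix.

\section{Random Forests and Votes}

We adopt the setting of \cite{PYT22}. There are features $X_1,\dots,X_k$ with non-empty domains $D_1,\dots,D_k$, inputs $\x\in\D=D_1\times\dots\times D_k$, and a finite set $\Cl$ of classes. A \emph{literal} is a condition $X_i=v$ on a categorical feature, a condition $X_i\le v$ on an ordered feature, or the negation of either. A \emph{rule} has a finite set of literals as its premise and a class as its conclusion. It is \emph{active} for $\x$ if $\x$ satisfies the premise. A \emph{decision tree} is a finite set of rules of which exactly one is active for each input.

A \emph{random forest} $\F$ consists of trees $\T_1,\dots,\T_t$, where $t\ge1$. Let $n_y(\x)$, or just $n_y$, be the number of trees whose active rule for $\x$ has conclusion $y$. Thus $\sum_y n_y=t$. The \emph{output} is
\[
\Out(\x)=\begin{cases} y & \text{if } n_y>n_z \text{ for all } z\ne y,\\ \bot & \text{if there is no such class } y.\end{cases}
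\]

\section{Ambiguous and Indistinguishable Inputs}

An input with output $\bot$ is \emph{ambiguous}. To handle infinite domains, one groups the values of each feature into \emph{blocks}. The blocks of a finite domain are its singletons. An infinite, ordered domain is cut at the thresholds $v_1<\dots<v_m$ that $\F$ uses for it. Its blocks are its non-empty intersections with $(-\infty,v_1],(v_1,v_2],\dots,(v_m,\infty)$. We need only that the blocks form a finite partition of $D_i$ and that each literal on $X_i$ in $\F$ has a constant truth value on each block.

Inputs $\x$ and $\x'$ are \emph{indistinguishable}, written $\x\equiv\x'$, if $x_i$ and $x_i'$ lie in the same block for every $i$. They then have the same active rules, votes and output.

\section{Representing Random Forests as BAGs}

A BAG is a finite set of arguments with two binary relations, \emph{attack} and \emph{support}. A \emph{labelling} gives each argument the label $\lin$ (accepted), $\lout$ (rejected) or $\lund$ (undecided). It is \emph{two-valued} if it does not use $\lund$. The attackers of an argument \emph{dominate} if it has more accepted attackers than non-rejected supporters. Domination by the supporters is defined with the roles exchanged. A labelling is \emph{bi-stable} \cite{Pot21} if it is two-valued and every argument is
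\begin{enumerate}
\item accepted if and only if all its attackers are rejected or its supporters dominate;
\item rejected if and only if its attackers dominate.
\end{enumerate}

For a two-valued labelling, let $a$ and $s$ count the accepted attackers and supporters of an argument $A$. The two criteria above read ``$a=0$ or $s>a$'' and ``$a>s$''. They exclude each other, so the labelling is bi-stable if and only if every argument $A$ satisfies
\begin{equation}\tag{$*$}\label{eq:star}
\begin{cases}
a=0 \text{ or } s>a & \text{if $A$ is accepted},\\
a>s & \text{if $A$ is rejected}.
\end{cases}
\end{equation}
If $A$ has no supporters, \eqref{eq:star} is Dung's stability condition: $A$ is accepted if and only if none of its attackers is.

\begin{definition}[Explanation BAG \cite{PYT22}]
The BAG $\B_\F$ has the following arguments and edges.
\begin{itemize}
\item For each block $S$ of each feature $X_i$, there is a \emph{feature argument} $A_{X_i\in S}$. It is attacked by the other arguments of the same feature.\footnote{Definition 4 of \cite{PYT22} does not expressly exclude self-attacks of feature arguments, but the proof of Lemma 3 there does. With them, no labelling would be bi-stable.}
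\item For each rule $r$ of each tree $\T$, there is a \emph{rule argument} $A_{\T,r}$. It is attacked by $A_{X_i\in S}$ if the premise of $r$ contains a literal on $X_i$ that is false on $S$.
\item For each class $y$, there is a \emph{class argument} $A_y$. It is supported by the rule arguments with conclusion $y$ and attacked by all other rule arguments.
\end{itemize}
\end{definition}

\begin{definition}[Labelling of an Input \cite{PYT22}]
The labelling $L_\x$ accepts $A_{X_i\in S}$ if $x_i\in S$, accepts $A_{\T,r}$ if $r$ is active for $\x$, and rejects the other feature and rule arguments. It labels $A_y$ according to which side dominates: $\lin$ if $n_y>t-n_y$, $\lout$ if $n_y<t-n_y$, and $\lund$ otherwise.
\end{definition}

Note that $L_\x=L_{\x'}$ if and only if $\x\equiv\x'$.

\subsection{Faithfulness of the Explanation BAG}

In \cite{PYT22}, the following two properties are claimed for all forests. We call the graph \emph{faithful} if both hold.
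\begin{description}
\item[Correctness.] Each bi-stable labelling $L$ accepts exactly one argument per feature, and so determines an equivalence class $S_L$ of inputs. It accepts $A_y$ if and only if $\Out(\x)=y$ for all $\x\in S_L$, and in that case it rejects all other class arguments.
\item[Completeness.] For each input $\x$, the labelling $L_\x$ is bi-stable if and only if $\Out(\x)\ne\bot$.
\end{description}

Both can be read off from a list of the bi-stable labellings. To obtain it, we first solve \eqref{eq:star} below the class layer.

\begin{lemma}\label{lem:base}
A two-valued labelling satisfies \eqref{eq:star} at all feature and rule arguments if and only if it agrees on these arguments with $L_\x$ for some input $\x$.
\end{lemma}

At a class argument, it remains to count votes.

\begin{proposition}[Bi-stable Labellings]\label{prop:labellings}
For every forest $\F$, the bi-stable labellings of $\B_\F$ are exactly the labellings $L_\x$ with $n_y(\x)\ne t/2$ for all $y\in\Cl$.
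\end{proposition}

\begin{corollary}[Correctness and Completeness]\label{cor:faithful}
$\B_\F$ is faithful if and only if, for every input, either one class has more than $t/2$ votes or two classes have $t/2$ votes each. In particular, it is faithful for every forest with two classes.
\end{corollary}

With three classes, the condition can fail.

\begin{example}\label{ex:counter}
Take $t$ features with domain $\Cl=\{1,2,3\}$, and let $\T_i$ return the value of $X_i$. Every distribution $(n_1,n_2,n_3)$ of the $t$ votes occurs for some input $\x$.
\begin{itemize}
\item For $t=7$ and votes $(3,2,2)$, the output is $1$. The labelling $L_\x$ is bi-stable, but it rejects $A_1$, which has three accepted supporters and four accepted attackers. So correctness fails.
\item For $t=7$ and votes $(3,3,1)$, the output is $\bot$, but $L_\x$ is bi-stable. So completeness fails. It would still fail if the output were redefined to require an absolute majority.
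\item For $t=4$ and votes $(2,1,1)$, the output is $1$, but $L_\x(A_1)=\lund$. So the other direction of completeness fails too.
\end{itemize}
\end{example}

The proofs in \cite{PYT22} assume that the supporters of the most frequent class dominate its attackers, and that a bi-stable $L_\x$ accepts some class. The votes $(3,2,2)$ contradict both assumptions.

\subsection{Faithfulness for Any Number of Classes}

The explanation BAG sets each class against all its rivals together. To match the forest, it should set the class against one rival at a time.

\begin{definition}[Plurality BAG]
The BAG $\B_\F^+$ arises from $\B_\F$ by deleting the edges from rule arguments to class arguments and making two additions.
\begin{itemize}
\item For each ordered pair of distinct classes $z,y$, add a \emph{comparison argument} $A_{z\ge y}$. It is supported by itself and by the rule arguments with conclusion $z$. It is attacked by the rule arguments with conclusion $y$, and it attacks $A_y$.
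\item Add an argument $A_\bot$, attacked by itself and by all class arguments.
\end{itemize}
The two-valued labelling $L_\x^+$ agrees with $L_\x$ on feature and rule arguments. It accepts $A_{z\ge y}$ if and only if $n_z\ge n_y$, accepts $A_y$ if and only if $\Out(\x)=y$, and rejects $A_\bot$.
\end{definition}

With $c$ classes and $R$ rule arguments, we add $c(c-1)+1$ arguments and $O(Rc+c^2)$ edges. So $\B_\F^+$, like $\B_\F$, can be built in quadratic time.

\begin{proposition}[Correctness and Completeness for All Forests]\label{prop:plurality}
For every forest $\F$, the bi-stable labellings of $\B_\F^+$ are exactly the labellings $L_\x^+$ with $\Out(\x)\ne\bot$. Hence $\B_\F^+$ is faithful, with $L_\x^+$ in the role of $L_\x$.
\end{proposition}

\begin{example}
For the votes $(3,2,2)$, the accepted comparisons are $A_{1\ge2}$, $A_{1\ge3}$, $A_{2\ge3}$ and $A_{3\ge2}$. They defeat $A_2$ and $A_3$, while $A_1$ is accepted and defeats $A_\bot$. Without the self-supports, the tie between the two losing classes would leave $A_{2\ge3}$ and $A_{3\ge2}$ undecided.
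\end{example}

\section{Markov Network Representation}

In \cite{PYT22}, faithfulness is used to interpret queries to a Markov network. The network has a variable for each feature, a variable for each tree and a class variable. Their values are blocks, rules and classes, so each value names an argument. The \emph{plausibility} of an assignment is a product of $0/1$ factors. It is $1$ exactly when each tree is assigned its active rule for the assigned blocks, and these rules give the assigned class more votes than any other class. Let $Z$ be the sum of all plausibilities. If $Z>0$, dividing by $Z$ gives a distribution $P_\F$.

This network already selects the most frequent class. Its interpretation in Propositions 8 and 9 of \cite{PYT22} therefore holds for all forests once $\B_\F$ is replaced by $\B_\F^+$.

\begin{proposition}\label{prop:markov}
Listing the accepted feature, rule and class arguments is a bijection from the bi-stable labellings of $\B_\F^+$ to the assignments of plausibility $1$. The number $Z$ counts these labellings, and also the equivalence classes of non-ambiguous inputs. If $Z>0$, the probability of a partial assignment under $P_\F$ is the fraction of bi-stable labellings that accept all the arguments it names.
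\end{proposition}

In particular, let $\mathbf v$ assign blocks to some features. Then $P_\F(y\mid\mathbf v)$, when defined, is the fraction of bi-stable labellings accepting $A_y$ among those accepting the arguments of $\mathbf v$, and $P_\F(\mathbf v\mid y)$ is the converse fraction. These are the degrees of sufficiency and necessity used in \cite{PYT22}.

\section{Conclusions and Future Work}

Solving \eqref{eq:star} layer by layer gives all bi-stable labellings of the explanation BAG and decides exactly when it is faithful. With a layer of pairwise comparisons, the same argument gives faithfulness for all forests. We have not measured how often trained forests with several classes violate the condition of Corollary \ref{cor:faithful}. Doing so would show how much the reasons obtained from the two graphs differ in practice.

\appendix

\section{Proofs}

\noindent\textbf{Lemma \ref{lem:base}.} \emph{A two-valued labelling satisfies \eqref{eq:star} at all feature and rule arguments if and only if it agrees on these arguments with $L_\x$ for some input $\x$.}

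\begin{proof}
These arguments have no supporters, so \eqref{eq:star} says that each is accepted if and only if none of its attackers is. The arguments of one feature attack each other and have no further attackers, so under \eqref{eq:star} no two of them are accepted and not all are rejected. Thus either side of the claimed equivalence implies that the accepted feature arguments name exactly the blocks of some input $\x$. Fix such an $\x$. Then $A_{X_i\in S}$ has an accepted attacker if and only if $x_i\notin S$. Since literals are constant on blocks, $A_{\T,r}$ has one if and only if $\x$ violates the premise of $r$. So \eqref{eq:star} holds at each of these arguments if and only if its label is the one given by $L_\x$.
\end{proof}

\noindent\textbf{Proposition \ref{prop:labellings}.} \emph{The bi-stable labellings of $\B_\F$ are exactly the labellings $L_\x$ with $n_y(\x)\ne t/2$ for all $y\in\Cl$.}

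\begin{proof}
By Lemma \ref{lem:base}, we need only consider a two-valued $L$ that agrees with some $L_\x$ on feature and rule arguments, and solve \eqref{eq:star} at each $A_y$. There $s=n_y$ and $a=t-n_y$. As $t\ge1$, the case $a=0$ is contained in $s>a$. So \eqref{eq:star} says that either $A_y$ is accepted and $n_y>t/2$, or $A_y$ is rejected and $n_y<t/2$. This holds for all $y$ if and only if $L=L_\x$ and no $n_y$ equals $t/2$.
\end{proof}

\noindent\textbf{Corollary \ref{cor:faithful}.} \emph{$\B_\F$ is faithful if and only if, for every input, either one class has more than $t/2$ votes or two classes have $t/2$ votes each. This includes every forest with two classes.}

\begin{proof}
By Proposition \ref{prop:labellings}, each bi-stable labelling is some $L_\x$, and $S_{L_\x}$ is the equivalence class of $\x$. So faithfulness can be checked input by input. Let $m=\max_y n_y(\x)$.
\begin{itemize}
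\item If $m>t/2$, then $L_\x$ is bi-stable, accepts the winning class and rejects the others. Both properties hold at $\x$.
\item If $m=t/2$, then $L_\x$ is not bi-stable. Correctness requires nothing. Completeness requires $\Out(\x)=\bot$, that is, a second class with $t/2$ votes.
\item If $m<t/2$, then $L_\x$ is bi-stable and accepts no class. Correctness fails if $\Out(\x)\ne\bot$, and completeness fails otherwise.
\end{itemize}
With two classes the condition holds, because the two vote counts sum to $t$.
\end{proof}

\noindent\textbf{Proposition \ref{prop:plurality}.} \emph{The bi-stable labellings of $\B_\F^+$ are exactly the labellings $L_\x^+$ with $\Out(\x)\ne\bot$. Hence $\B_\F^+$ is faithful.}

\begin{proof}
The edges into feature and rule arguments are unchanged, so Lemma \ref{lem:base} applies. Consider a two-valued $L$ that agrees with some $L_\x$ on these arguments. We solve \eqref{eq:star} at the remaining arguments in order.
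\begin{itemize}
\item If $A_{z\ge y}$ is accepted, then $s=n_z+1$ and $a=n_y$, so \eqref{eq:star} says $n_z\ge n_y$. If it is rejected, then $s=n_z$ and $a=n_y$, so \eqref{eq:star} says $n_z<n_y$.
\item $A_y$ has no supporters, and its attackers are the $A_{z\ge y}$. So \eqref{eq:star} now says that it is accepted if and only if $n_z<n_y$ for all $z\ne y$, that is, $\Out(\x)=y$.
\item $A_\bot$ has no supporters and attacks itself. So \eqref{eq:star} says that it is rejected and that some class argument is accepted. The latter means $\Out(\x)\ne\bot$.
\end{itemize}
Together, these say that $L=L_\x^+$ and $\Out(\x)\ne\bot$. This gives the first claim and completeness. Correctness follows because $L_\x^+$ accepts $A_y$ if $\Out(\x)=y$ and rejects it otherwise, and $\Out$ is constant on the equivalence class of $\x$.
\end{proof}

\noindent\textbf{Proposition \ref{prop:markov}.} \emph{The bi-stable labellings of $\B_\F^+$ correspond bijectively to the assignments of plausibility $1$ and to the equivalence classes of non-ambiguous inputs. There are $Z$ of each, and probabilities under $P_\F$ are fractions of bi-stable labellings.}

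\begin{proof}
By definition, an assignment has plausibility $1$ if and only if it lists the blocks, the active rules and the output of a non-ambiguous input $\x$. These are the feature, rule and class arguments accepted by $L_\x^+$. The assignment, the labelling $L_\x^+$ and the equivalence class of $\x$ determine one another, so Proposition \ref{prop:plurality} gives the bijections. All other assignments have plausibility $0$. Hence each of the three sets has $Z$ elements, and for $Z>0$ the distribution $P_\F$ is uniform on the assignments of plausibility $1$.
\end{proof}

\end{document}
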